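# A rigidity theorem for the region of accessibility of Newton's method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Newton's method; Chebyshev's method; multipoint iteration; region of accessibility; attraction basin; Julia set

## Abstract

For complex polynomials of any fixed degree $d\ge 4$, we consider all locally convergent iterations without memory that are rational in the current point and the coefficients. We prove that the only ones which converge almost everywhere that Newton's method does are the iterates of Newton's method, so that none of them has order exactly three. For the same degrees, the regions of accessibility of the Newton, Halley, super-Halley, Chebyshev and Ezquerro–Hernández iterations are shown to be pairwise incomparable.

## 1. Introduction

In 1879, Cayley asked from which complex starting points Newton's method reaches a given root of a polynomial [1]. The same question arises for every method proposed as a replacement for Newton's, since a gain in speed is of little use at a starting point from which the new method does not converge. Attraction basins have therefore become a common means of comparing methods [2,3].

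Ezquerro and Hernández [4] call the set of starting points from which a method converges its *region of accessibility*. From Chebyshev's method they derive efficient third-order multipoint iterations, and they observe in examples that these are more demanding than Newton's method with respect to the starting point. To recover the starting points given by the Newton–Kantorovich condition, they first apply a number of Newton steps that depends on the starting point. This leaves open whether such a switch is needed. Can a single third-order formula converge wherever Newton's method does? Can any formula enlarge Newton's region of accessibility?

The closest earlier result is the theorem of McMullen [5]. For polynomials of degree $d\ge4$, no iteration that is rational in the point and the coefficients converges on an open dense set of polynomials and starting points. Since Newton's method also fails on an open set, this does not exclude a method that keeps Newton's convergent starting points and gains others.

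In this paper, we prove that no such method exists. *For $d\ge4$, every locally convergent rational iteration without memory either consists of a fixed number of Newton steps, or is attracted to a cycle other than a root on a non-empty open set of complex polynomials and starting points from which Newton's method finds a root.* There is no restriction on the order of the iteration or on the number of evaluations that it uses. A similar result holds when Newton's method is replaced by any member of a class that contains the best known third-order methods.

The proof is related to the work of Levin [6] and Levin and Przytycki [7] on rational maps with the same Julia set, and to its local versions by Dujardin, Favre and Gauthier [8] and Ji and Xie [9]. From these papers we take the idea of composing iterates of one map with inverse branches of another and showing that two of the compositions coincide. Their arguments assume that the two Julia sets agree, at least locally. Here we only know that a Cantor set of one map is *contained* in the Julia set of the other. The main new step is to show that such an inclusion is rigid if it persists when the polynomial varies.

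In Section 2, we define the class of methods and state the known results that are used. In Section 3, we construct a Cantor set on the common boundary of two attraction basins and study how it varies. In Section 4, we prove the rigidity result. In Section 5, we describe the methods whose region of accessibility contains that of a given method of our class. Finally, in Section 6, we apply this description to Newton's method and to the iterations of [4].

## 2. Preliminary analysis

Throughout the paper, $d\ge4$ is fixed. We write $R^n$ for the $n$-th iterate of a rational map $R$, $J(R)$ for its Julia set, and $\sigma$ for the chordal distance on the Riemann sphere $\widehat{\mathbb C}$. Attracting cycles may be superattracting. The classical facts that we use are in [10]. In particular, $J(R)$ is the boundary of every attraction basin, and $R$ has finitely many attracting cycles.

A *method* $T$ is an algebraic family of rational maps $T_f$ of constant degree, indexed by a non-empty Zariski open set $V_T$ of monic complex polynomials $f$ of degree $d$ with simple roots, such that every root of $f$ is an attracting fixed point of $T_f$. Thus $T_f(z)$ is a rational function of $z$ and of the coefficients of $f$. Every locally convergent one-point or multipoint iteration without memory that uses arithmetic operations and values of $f$ and its derivatives defines a method.

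We denote by $A_T(f)$ the open set of points whose orbit under $T_f$ converges to a root of $f$. The *region of accessibility* of $T$ is
$$\mathcal A(T)=\{(f,z)\in V_T\times\mathbb C:\ z\in A_T(f)\}.$$
An attracting cycle of $T_f$ that is not a root of $f$ is called *extraneous*.

Our examples are Newton's method $N_f(z)=z-f(z)/f'(z)$, the Halley and super-Halley methods
$$z-\frac{2ff'}{2f'^2-ff''},\qquad z-\frac{f\,(2f'^2-ff'')}{2f'\,(f'^2-ff'')},$$
and the iterations of [4],
$$C_{p,f}(z)=z-\frac{(p^2+p-1)f(z)+f\big(z-p\,f(z)/f'(z)\big)}{p^2f'(z)},\qquad p\in(0,1]. \tag{1}$$
Their limit $C_0$ is Chebyshev's method $z-f/f'-f^2f''/(2f'^3)$. We call all of these the *classical methods*. Each of them satisfies
$$S_f(z)=\Big(1-\frac{1+\theta}{d}\Big)z+O(1),\qquad z\to\infty, \tag{2}$$
with $\theta$ as in Table 1. These values of $\theta$ are pairwise distinct, since the integral decreases strictly in $p$ and its entry is less than $1/2$. In every case, $\infty$ is a repelling fixed point.

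**Table 1.** Order for a general polynomial, error constant at a root $\alpha$ with $c_k=f^{(k)}(\alpha)/(k!f'(\alpha))$, and the number $\theta$.

| Method | Order | Error constant | $\theta$ |
|---|---|---|---|
| Newton | 2 | $c_2$ | $0$ |
| $C_p$, $0\le p\le1$ | 3 | $2c_2^2+(p-1)c_3$ | $\frac{d-1}{d}\int_0^1(1-s)(1-sp/d)^{d-2}\,ds$ |
| Halley | 3 | $c_2^2-c_3$ | $(d-1)/(d+1)$ |
| super-Halley | 3 | $-c_3$ | $(d-1)/2$ |

We use three known theorems, in which all maps have degree at least two. Of the Lattès maps that appear in them, we only need to know that they have no attracting cycles.

**Theorem 2.1** (See [5, Section 2]). *Consider an algebraic family of rational maps over an irreducible quasi-projective variety. If the periods of its attracting cycles are uniformly bounded, then either all its members are Möbius conjugate or all of them are Lattès maps.*

**Theorem 2.2** (See [11, Section 7]). *In a holomorphic family of rational maps $R_t$, there is an open dense set of parameters $t_0$ with the following property. For $t$ near $t_0$, there are quasiconformal homeomorphisms $H_t$ of $\widehat{\mathbb C}$ with $H_{t_0}=\mathrm{id}$ and $H_t\circ R_{t_0}=R_t\circ H_t$, such that $H_t(z)$ is holomorphic in $t$ and continuous in $(t,z)$.*

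**Theorem 2.3** (Inou [12], in the form of [9, Theorem 2.1]). *Let $R_1,R_2$ be rational maps that are not Lattès maps. Let $U'\subset U$ be open sets with $U$ connected and $R_1(U')\subset U$. Suppose that $R_1|_{U'}$ is not injective and has a repelling fixed point. If $\psi:U\to\widehat{\mathbb C}$ is holomorphic and non-constant, and $\psi\circ R_1=R_2\circ\psi$ on $U'$, then the graph of $\psi$ lies in an irreducible algebraic curve invariant under $(R_1,R_2)$.*

In Theorem 2.3 we have $\deg R_1=\deg R_2$, since both equal the degree of the induced self-map of the curve.

We also use that a quasiconformal homeomorphism $H$ of the sphere is quasisymmetric with a power bound [13, Chapter 11]. That is, there is $K\ge1$ such that, for $y,z\ne x$,
$$\frac1K\min(r^K,r^{1/K})\le\frac{\sigma(Hx,Hy)}{\sigma(Hx,Hz)}\le K\max(r^K,r^{1/K}),\qquad r=\frac{\sigma(x,y)}{\sigma(x,z)}. \tag{3}$$
In particular, $\sigma(Hx,Hy)\ge c\,\sigma(x,y)^K$ for some $c>0$.

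## 3. A Cantor set between two attraction basins

Let $R$ be a rational map with attracting fixed points $1$ and $-1$, and let $B_+$ and $B_-$ be their immediate basins. A *seam* of $R$ consists of a bounded Jordan domain $D\subset\mathbb C$, an integer $\ell\ge1$, two distinct holomorphic maps $\varphi_1,\varphi_2$ defined near $\overline D$, and two connected open sets $W_\pm$ such that, for $j=1,2$,
$$R^\ell\circ\varphi_j=\mathrm{id},\qquad \varphi_j(\overline D)\subset D,\qquad \overline{W_\pm}\subset D\cap B_\pm,\qquad \varphi_j(W_\pm)\cap W_\pm\ne\emptyset. \tag{4}$$

As distinct inverse branches, $\varphi_1$ and $\varphi_2$ are univalent and have disjoint images. They contract the hyperbolic metric of $D$ uniformly. For a word $\tau=j_1\cdots j_k$ in the letters $1,2$, put $\varphi_\tau=\varphi_{j_1}\circ\cdots\circ\varphi_{j_k}$. Then
$$P=\bigcap_{k\ge1}\ \bigcup_{|\tau|=k}\varphi_\tau(\overline D)$$
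is a Cantor set, and each of its points has a unique infinite word as its *address*.

The map $\varphi_\tau$ has a unique fixed point $p_\tau\in P$, and $\lambda_\tau=\varphi_\tau'(p_\tau)$ satisfies $0<|\lambda_\tau|<1$. By Koenigs' linearization, for fixed $q\in D\setminus\{p_\tau\}$,
$$|\varphi_\tau^j(q)-p_\tau|\asymp|\lambda_\tau|^j,\qquad j\ge0. \tag{5}$$
For the same reason, $\varphi_1^j(D)$ lies between two discs centred at $p_1$ with radii comparable to $|\lambda_1|^j$.

The set $\varphi_{\tau j}(W_\pm)$ is connected, is attracted to $\pm1$ and meets $\varphi_\tau(W_\pm)$. By induction on the length of $\tau$, we obtain
$$\varphi_\tau(W_\pm)\subset B_\pm\quad\text{for all }\tau,\qquad\text{and hence}\qquad P\subset\overline{B_+}\cap\overline{B_-}. \tag{6}$$

For a Möbius map $M$ that is finite at the roots of $f$, let $Mf$ be the monic polynomial whose roots are their images. For $\eta=(\eta_3,\dots,\eta_d)$, let $f_\eta$ be the monic polynomial with roots $1,-1,1/\eta_3,\dots,1/\eta_d$. Given a method $S$, write $S_\eta=S_{f_\eta}$. We call $S$ *admissible* if the following conditions hold.

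**(i)** The set $V_S$ is invariant under affine maps $M$, and $S_{Mf}=M\circ S_f\circ M^{-1}$. Moreover, $\infty\in J(S_f)$ for all $f\in V_S$.

**(ii)** There is a rational map $S_0$ that fixes $\infty$ and has $\pm1$ as attracting fixed points, with the following property. If $z\in\mathbb C$ is not a pole of $S_0$, the rational function $(\eta,z)\mapsto S_\eta(z)$ is holomorphic at $(0,z)$ and takes the value $S_0(z)$ there.

**(iii)** The map $S_0$ has a seam.

**Lemma 3.1.** *The classical methods are admissible.*

**Proof.** The formulas commute with affine changes of variable, so $V_S$ can be taken invariant, and (i) follows from (2). They are also unchanged when $f$ is multiplied by a constant, so we may replace $f_\eta$ by $(z^2-1)\prod_j(1-\eta_jz)$. At $\eta=0$, the Newton, Halley, super-Halley and $C_p$ iterations become respectively
$$\frac{z^2+1}{2z},\qquad\frac{z^3+3z}{3z^2+1},\qquad\frac{z^4+6z^2+1}{4z^3+4z},\qquad\frac{3z^4+6z^2-1}{8z^3}.$$
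The denominators in the defining formulas vanish only at the poles of these maps, which gives (ii).

We now prove (iii). In the variable $w=(z-1)/(z+1)$, the first three maps are $w^2,w^3,w^4$. The fourth has derivative $3(z^2-1)^2/(8z^4)$. Let
$$\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$
In all four cases, $\widehat{\mathbb C}\setminus\Omega$ is forward invariant and contains the critical values. Hence all inverse branches of $S_0$ are defined on $\Omega$ and map it into itself.

The map $S_0$ is odd, and for some $c\ge0$ it sends $i(c,\infty)$ increasingly onto $i\mathbb R$. Let $\beta_1,\beta_2$ be the branches that send $i\mathbb R$ onto $i(c,\infty)$ and $i(-\infty,-c)$. Then
$$\beta_j(z)\to\pm1\quad\text{as }z\to\pm1\text{ in }\Omega. \tag{7}$$
This is clear for $w^k$. For the fourth map, $S_0(z)-1=(z-1)^3(3z+1)/(8z^3)$, so only one branch fails to tend to $1$. It is the branch that sends $(-1,1)$ onto $(-1,-1/3)$, which is neither $\beta_1$ nor $\beta_2$. The point $-1$ is treated symmetrically.

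The maps $\psi_1=\beta_1\circ\beta_2$ and $\psi_2=\beta_2\circ\beta_1$ send $i\mathbb R$ into disjoint bounded segments, so they have distinct fixed points. They are not automorphisms of $\Omega$. By Schwarz's lemma, their iterates converge to these fixed points locally uniformly in $\Omega$.

Let $\Omega_\pm$ be the component of $\Omega\cap B_\pm$ that contains the points of $\Omega$ near $\pm1$. By (7), $\beta_j(\Omega_\pm)\subset\Omega_\pm$. Choose a connected open set $X_\pm$, relatively compact in $\Omega_\pm$, that contains a point together with its images under $\psi_1$ and $\psi_2$. All the sets $\psi_j^k(X_\pm)$, $k\ge0$, lie in one compact subset of $\Omega$. Take a Jordan domain $D$ that contains this compact set and is relatively compact in $\Omega$, and take $n$ with $\psi_j^n(\overline D)\subset D$. Then (4) holds with
$$\ell=2n,\qquad\varphi_j=\psi_j^n,\qquad W_\pm=\bigcup_{j=1,2}\ \bigcup_{0\le k\le n}\psi_j^k(X_\pm).\qquad ■$$

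Now let $S$ be any admissible method. The seam of $S_0$ persists for $\eta$ in a small polydisc $Q=\{|\eta_j|<\varepsilon\}$. Indeed, since $\infty$ is fixed, the first $\ell$ images of $\varphi_j(\overline D)$ under $S_0$ avoid the poles. By (ii) and the implicit function theorem, $\varphi_j$ continues to an inverse branch $\varphi_{j,\eta}$ of $S_\eta^\ell$, holomorphic in $(\eta,z)$. Also, a compact connected subset of $B_\pm$ containing $\overline{W_\pm}$ and $\pm1$ reaches a small contracted disc about $\pm1$ in finitely many steps without meeting a pole. It therefore remains in the immediate basin for small $\eta$.

Consequently, (4) holds for $S_\eta$, with the same $D$, $\ell$ and $W_\pm$, whenever $\eta\in Q$ and $f_\eta\in V_S$. The point with any given address and the numbers $\lambda_\tau(\eta)$ are holomorphic on all of $Q$. We next show that the different scales of this Cantor set do not vary in proportion.

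**Lemma 3.2.** *There is no non-empty open subset of $Q$ on which all the ratios $\log|\lambda_\tau(\eta)|/\log|\lambda_1(\eta)|$ are constant.*

**Proof.** Firstly, we show that some $\lambda_\tau$ is not constant on $Q$. We use the multipliers of cycles near a homoclinic orbit, as in [14]. Suppose that all the $\lambda_\tau$ are constant.

Let $\kappa_\eta:D\to\mathbb C$ be the univalent map with $\kappa_\eta\circ\varphi_{1,\eta}=\lambda_1\kappa_\eta$, normalized so that $h_\eta=\kappa_\eta\circ\varphi_{2,\eta}\circ\kappa_\eta^{-1}$ satisfies $h_\eta(0)=1$. For small $t$, the equation $z=t\,h_\eta(z)$ has a holomorphic solution $z(t)=t+O(t^2)$. Put $m(t)=t\,h_\eta'(z(t))$. For large $n$ we have $m(\lambda_1^n)=\lambda_{1^n2}$, so the germ $m$ does not depend on $\eta$. The identities
$$t\,z'(t)=\frac{z(t)}{1-m(t)},\qquad h_\eta(z(t))=\frac{z(t)}{t}$$
show that neither $z(t)$ nor the germ of $h_\eta$ at $0$ depends on $\eta$.

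Fix $\eta\in Q$ with $f_\eta\in V_S$. Let $U=\{|\kappa_0|<r\}$ with $r$ small, and take $n$ so large that $\varphi_{1,0}^{n+1}$ and $\varphi_{1,0}^n\circ\varphi_{2,0}$ map $U$ into itself. Let $U'$ be the union of the two images. Then $\kappa_\eta^{-1}\circ\kappa_0$ conjugates $S_0^{\ell(n+1)}$ to $S_\eta^{\ell(n+1)}$ on $U'$, and Theorem 2.3 gives $\deg S_\eta=\deg S_0$.

Since no degree is lost in the limit, (ii) now implies that $S_\eta\to S_0$ uniformly on the sphere as $\eta\to0$ with $f_\eta\in V_S$. The multiplier $S_\eta'(1/\eta_3)$ is a bounded rational function of $\eta$, so it is a constant, of modulus less than one. Hence $\infty=\lim1/\eta_3$ is an attracting fixed point of $S_0$. For small $\eta$, the map $S_\eta$ then sends a fixed disc about $\infty$ compactly into itself and has only one fixed point there. This is impossible, because both $1/\eta_3$ and $1/\eta_4$ are fixed.

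Secondly, let $\lambda_{\tau_0}$ be non-constant, and suppose that the lemma is false. On some ball we then have
$$\log|\lambda_\tau|=c_\tau\log|\lambda_{\tau_0}|\quad\text{for all }\tau,\qquad\text{with constants }c_\tau>0. \tag{8}$$
Restrict $\eta$ to a complex line through this ball on which $\lambda_{\tau_0}$ is not constant and $f_\eta\in V_S$ with finitely many exceptions. On this line, the periodic points $p_\tau$ and their multipliers $1/\lambda_\tau$ are algebraic functions. Since $1/\lambda_{\tau_0}$ is not constant, it can be continued along a path to a value of modulus less than one.

We can choose the path, with its endpoints, to avoid a countable set consisting of the parameters with $f_\eta\notin V_S$, the singularities of these algebraic functions, the zeros of the multipliers, and the zeros of the continuations of $p_\tau-p_{\tau'}$ for distinct germs $p_\tau,p_{\tau'}$. The identities (8) between harmonic functions persist along the path. At its end, the continuations of the points $p_{1^n2}$, $n\ge1$, are infinitely many distinct attracting periodic points of one rational map, a contradiction. ■

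**Remark 1.** For Newton's method, Theorem 2.3 can be avoided. For the polynomial $(z^2-1)(1-sz^2)$, the point $z=p_1$, which is near $i/\sqrt3$, satisfies $N(z)=-z$. There $N'(z)=2zf''(z)/f'(z)=2+8s/3+O(s^2)$, so $\lambda_1$ is not constant.

## 4. Rigidity analysis of seams

In this section, $R$ and $\tilde R$ are rational maps with seams on the same domain $D$. A tilde marks the objects that belong to $\tilde R$, and $\tilde x\in\tilde P$ is the point with the same address as $x\in P$. We assume that
$$\chi(\tau)=\frac{\log|\tilde\lambda_\tau|}{\log|\lambda_\tau|}\quad\text{is not the same for all words }\tau. \tag{9}$$

### 4.1. Local rigidity

We first see that one quasiconformal map cannot match a convergent sequence of distinct holomorphic copies of $P$ with copies of $\tilde P$. The reason is that the displacement between two close copies has about the same logarithmic size at neighbouring points, whereas (9) forces the map to distort that size by different exponents at these points.

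**Lemma 4.1.** *Assume (9). Let $G_m,\tilde G_m:D\to\mathbb C$ be two uniformly convergent sequences of holomorphic maps that are bi-Lipschitz on $P$ and on $\tilde P$ respectively, with constants independent of $m$. Suppose that a quasiconformal homeomorphism $H$ of the sphere satisfies*
$$H(G_m(x))=\tilde G_m(\tilde x)\qquad\text{for all }x\in P\text{ and all }m.$$
*Then $G_{m+1}=G_m$ for all large $m$.*

**Proof.** Suppose that $\delta=G_{m+1}-G_m$ is not identically zero for infinitely many $m$, and let $m\to\infty$ through these values. Put $\tilde\delta=\tilde G_{m+1}-\tilde G_m$. We may assume that $|\delta|,|\tilde\delta|<1$ on $D$. Since $P$ is perfect,
$$L=-\log\max_P|\delta|$$
is finite, and $L\to\infty$. All the sets $G_m(P)$ and $\tilde G_m(\tilde P)$ lie in a fixed bounded set, so (3) can be used with Euclidean distances. It gives $\max_{\tilde P}|\tilde\delta|\ge c\,e^{-KL}$.

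Let $Y=\varphi_1(\overline D)\cup\varphi_2(\overline D)$, and let $r<1$ be its pseudo-hyperbolic diameter in $D$. If $\delta$ has $n$ zeros in $Y$, Schwarz's lemma gives $e^{-L}\le r^n$. The same argument applies to $\tilde\delta$ on $\tilde Y$. So the total number of these zeros is at most $CL$, with $C$ independent of $m$.

Let $k$ be the least integer with $2^k>CL$. Then $k\to\infty$ and $k=O(\log L)$. The $2^k$ sets $\varphi_\omega(D)$ with $|\omega|=k$ are disjoint, and so are the sets $\tilde\varphi_\omega(D)$. Hence there is a word $\omega$ of length $k$ for which both
$$u=-\log|\delta\circ\varphi_\omega|,\qquad\tilde u=-\log|\tilde\delta\circ\tilde\varphi_\omega|$$
are positive harmonic functions on $D$. Note that $u\ge L$ on $P$.

Fix a word $\tau$ and a point $q\in P\setminus\{p_\tau\}$. From now on, constants may depend on $\tau$ and $q$, but not on $m$. Put
$$y=\varphi_1^k(p_\tau),\qquad j=\left\lfloor\frac{u(y)}{-\log|\lambda_\tau|}\right\rfloor,\qquad x=\varphi_\omega(y),\qquad x'=\varphi_\omega\circ\varphi_1^k\circ\varphi_\tau^j(q).$$
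The inverse branches are bi-Lipschitz on their Cantor sets, so (5) gives
$$\log|G_m(x')-G_m(x)|=j\log|\lambda_\tau|+O(k)=-u(y)+O(k), \tag{10}$$
$$\log|\tilde G_m(\tilde x')-\tilde G_m(\tilde x)|=j\log|\tilde\lambda_\tau|+O(k)=-\chi(\tau)\,u(y)+O(k). \tag{11}$$

By (10), the distances from $G_m(x)$ to $G_m(x')$ and to $G_{m+1}(x)$ have ratio $e^{O(k)}$. By (3), the same is true of the distances between their images under $H$. Therefore (11) yields
$$\tilde u(\tilde y)=\chi(\tau)\,u(y)+O(k).$$
Since $u(y)\ge L$ and $k=o(L)$, it follows that $\tilde u(\tilde y)/u(y)\to\chi(\tau)$.

On the other hand, $y\to p_1$ and $\tilde y\to\tilde p_1$. Harnack's inequality gives $u(y)/u(p_1)\to1$ and $\tilde u(\tilde y)/\tilde u(\tilde p_1)\to1$. Hence
$$\tilde u(\tilde p_1)/u(p_1)\to\chi(\tau).$$
The left-hand side does not depend on $\tau$, which contradicts (9). ■

### 4.2. Global rigidity

Let $T$ be another rational map that has $\pm1$ as attracting fixed points, and suppose that
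$$J(T)\cap(B_+\cup B_-)=\emptyset, \tag{12}$$
where $B_\pm$ are still the immediate basins of $R$. Then $B_+$ and $B_-$ lie in the two corresponding immediate basins of $T$, which are different Fatou components. By (6),
$$P\subset J(T). \tag{13}$$
No expansion property of $T$ is assumed in the next result.

**Theorem 4.2.** *Assume (9) and (12). Suppose that a quasiconformal homeomorphism $H$ of the sphere conjugates $T$ to a rational map $\tilde T$, and that $H(x)=\tilde x$ for all $x\in P$. Then $T^n\circ R^b=T^{n+a}$ for some integers $n\ge0$ and $a,b\ge1$.*

**Proof.** Let $A\supset B_+$ be the immediate basin of $1$ for $T$, and let $\Delta\subset A$ be a closed disc about $1$ with $T(\Delta)\subset\Delta$. Let $\Lambda\ge1$ be a chordal Lipschitz constant of $T$, and choose $\rho>0$ with $\Lambda\rho<\sigma(\Delta,J(T))$. Put $D_m=\varphi_1^m(D)$, and let $n(m)$ be the least $n\ge0$ such that $T^n(D_m)$ has chordal diameter greater than $\rho$.

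Firstly, we show that $n(m)$ exists and grows at most linearly. By (4), there is $w\in W_+$ with $\varphi_1(w)\in W_+$. Put $w_m=\varphi_1^m(w)\in D_m$. By (6), $\varphi_1^m$ maps $W_+$ into $A$, so the hyperbolic distance in $A$ between $w_m$ and $w_{m+1}$ is at most a constant $c$. The closed hyperbolic $c$-neighbourhood of $\Delta$ is compact in $A$, so some iterate $T^C$ maps it into $\Delta$. Since $T$ does not increase hyperbolic distances in $A$,
$$T^n(w_m)\in\Delta\quad\text{implies}\quad T^{n+C}(w_{m+1})\in\Delta.$$
Thus $T^{n_0+Cm}(w_m)\in\Delta$ for some $n_0$ and all $m$. The set $D_m$ also contains $p_1$, whose orbit stays in $J(T)$ by (13). Hence $n(m)\le n_0+Cm$.

Next, we consider
$$g_m=T^{n(m)}\circ\varphi_1^m,\qquad\tilde g_m=\tilde T^{n(m)}\circ\tilde\varphi_1^m.$$
They satisfy $H(g_m(x))=\tilde g_m(\tilde x)$ for $x\in P$. For large $m$ we have $n(m)\ge1$, so $g_m(D)$ has diameter at most $\Lambda\rho$. This set meets $J(T)$, and therefore omits $\Delta$.

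The sequence $n(m)$ is non-decreasing, and the linear bound gives $n(m+1)-n(m)\le C+1$ for infinitely many $m$. For these $m$,
$$\operatorname{diam}g_m(\varphi_1(D))\ge\rho\,\Lambda^{-C-1}.$$
By Montel's theorem, a subsequence of $g_m$ converges locally uniformly on $D$ to a non-constant map $g$.

We now control $\tilde g_m$. Fix $q\in P\setminus\{p_1\}$. By (5) and the observation that follows it, the ratio $\sigma(p_1,\varphi_1^m(q))/\sigma(p_1,z)$ is bounded for $z\notin D_m$, uniformly in $m$. By (3), $H(D_m)$ therefore contains a disc about $\tilde p_1$ whose radius is at least a fixed multiple of $|\tilde\lambda_1|^m$. So there is $\nu$, independent of $m$, with
$$\tilde\varphi_1^{m+\nu}(D)\subset H(D_m).$$
Consequently, $\tilde g_m$ omits $H(\Delta)$ on $\tilde\varphi_1^\nu(D)$, and a further subsequence converges there locally uniformly to a map $\tilde g$. Since $H(g(x))=\tilde g(\tilde x)$ on the perfect set $\varphi_1^\nu(P)$, the map $\tilde g$ is not constant.

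Choose $x\in\varphi_1^\nu(P)$ such that $x$ is not critical for $g$ and $\tilde x$ is not critical for $\tilde g$. Let $\omega$ be a sufficiently long initial segment of the address of $x$. Let $M$ and $\tilde M$ be Möbius maps that send $1$ and $H(1)$ respectively to $\infty$. Along a tail of our subsequence, the maps
$$G_m=M\circ g_m\circ\varphi_\omega,\qquad\tilde G_m=\tilde M\circ\tilde g_m\circ\tilde\varphi_\omega$$
satisfy the hypotheses of Lemma 4.1 with the homeomorphism $\tilde M\circ H\circ M^{-1}$.

Hence $g_m=g_{m'}$ for some $m<m'$. Since $\varphi_1^m=R^{\ell(m'-m)}\circ\varphi_1^{m'}$, we obtain
$$T^{n(m)}\circ R^{\ell(m'-m)}=T^{n(m')}$$
on $D_{m'}$, and therefore everywhere. Comparing degrees gives $n(m')>n(m)$. ■

## 5. Description of the methods with the same region of accessibility

Let $S$ be an admissible method and $T$ an arbitrary method, and put $V=V_S\cap V_T$. Let $\mathcal E$ be the open set of those $f\in V$ for which $T_f$ has an extraneous attracting cycle. We study the following condition.

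**(H)** For every $f\in V$, no point of $A_S(f)$ is attracted by $T_f$ to an extraneous cycle.

The set $A_S(f)$ is open, and $J(T_f)$ is the boundary of every attraction basin of $T_f$. So (H) implies
$$J(T_f)\cap A_S(f)=\emptyset\qquad\text{for all }f\in\mathcal E. \tag{14}$$

To use Section 4, we need polynomials of $\mathcal E$ for which $S$ has a seam. Let $\mathcal G$ be the set of the polynomials $Mf_\eta$, where $M$ is affine and $\eta\in Q$ has non-zero coordinates. A polynomial with simple roots belongs to $\mathcal G$ whenever it has two roots $\alpha,\alpha'$ such that $|\alpha-\alpha'|/|\alpha-\beta|<\min(\varepsilon,1)$ for every other root $\beta$.

**Lemma 5.1.** *If (H) holds, then $\mathcal E\cap\mathcal G\ne\emptyset$.*

**Proof.** We first recall McMullen's argument that $\mathcal E\neq\emptyset$. Otherwise all the maps $T_f$ would be conjugate, by Theorem 2.1. The cross-ratio of four roots of $f$ would then take only finitely many values, which is absurd.

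Let $M_y(z)=1/(z-y)$. Consider polynomials $f$ with distinct roots such that $\alpha_1,\alpha_2$ are close to $1$, $\alpha_3,\alpha_4$ are close to $3$, and $\alpha_j$ is close to $j$ for $j\ge5$. For $j\ge3$,
$$\frac{|M_y(\alpha_1)-M_y(\alpha_2)|}{|M_y(\alpha_1)-M_y(\alpha_j)|}=\frac{|\alpha_1-\alpha_2|}{|\alpha_1-\alpha_j|}\cdot\frac{|\alpha_j-y|}{|\alpha_2-y|}.$$
If $|y-\alpha_2|\ge1/2$, this is $O(|\alpha_1-\alpha_2|)$ uniformly in $y$. Otherwise $|y-\alpha_4|\ge1/2$, and the same estimate applies to the pair $\alpha_3,\alpha_4$. So there is a non-empty open set of polynomials $f$ such that $M_yf\in\mathcal G$ for every $y$ that is not a root. After shrinking it, we also have $M_0f\in V$.

Suppose that $\mathcal E\cap\mathcal G=\emptyset$, and take $f$ in this open set. The maps
$$\widehat T_{f,y}=M_y^{-1}\circ T_{M_yf}\circ M_y$$
are defined for all but finitely many $y\in\mathbb C$, and their only attracting cycles are the roots of $f$. By Theorem 2.1, they are all Möbius conjugate to $\widehat T_{f,0}$. Each conjugacy sends $\alpha_1,\alpha_2,\alpha_3$ to fixed points of $\widehat T_{f,0}$, so only finitely many conjugacies occur. By continuity in $y$,
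$$\widehat T_{f,y}=\widehat T_{f,0}. \tag{15}$$
Both sides are rational in $y$, in the variable and in the roots of $f$. Since (15) holds on an open set, it holds for all $f$ and $y$ such that $M_0f$ and $M_yf$ are defined and belong to $V$.

Since $\mathcal E$ is open and non-empty, we can now choose $f$ with $M_0f\in\mathcal E$. Choose $y$ in the basin of an extraneous cycle of $\widehat T_{f,0}$, with $M_yf\in V$. By (15), the point $M_y(y)=\infty$ lies in the basin of an extraneous cycle of $T_{M_yf}$. By (i), $\infty$ lies in the closure of $A_S(M_yf)$. This contradicts (H). ■

**Theorem 5.2.** *Let $d\ge4$, let $S$ be an admissible method and let $T$ be any method. Then exactly one of the following holds.*

**(a)** *There are integers $n\ge0$ and $a,b\ge1$ such that*
$$T_f^n\circ S_f^b=T_f^{n+a}\qquad\text{for all }f\in V, \tag{16}$$
*and an identity of the same form holds with $S$ and $T$ interchanged. For every $f\in V$, each root has the same attraction basin under $S_f$ and under $T_f$.*

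**(b)** *There is a non-empty open set of pairs $(f,z)\in V\times\mathbb C$ from which $S$ converges to a root and $T$ converges to an extraneous attracting cycle.*

**Proof.** The alternatives are clearly exclusive. Convergence to an attracting cycle persists under small changes of $(f,z)$. So, if (b) fails, then (H) holds, and we have to deduce (a).

By Lemma 5.1, there is a ball $U$ of parameters $t=(M,\eta)$, with $M$ affine and $\eta\in Q$, on which $Mf_\eta\in\mathcal E$. The maps
$$T_t=M^{-1}\circ T_{Mf_\eta}\circ M$$
form a holomorphic family with attracting fixed points $\pm1$. By (i) and (14), the pair $(T_t,S_\eta)$ satisfies (12) for every $t\in U$. After shrinking $U$, Theorem 2.2 provides conjugacies $H_t$ from $T_{t_0}$ to $T_t$.

We claim that these conjugacies preserve addresses. Let $x(t)$ be the point of the Cantor set of $S_\eta$ with a given address. It is holomorphic in $t$, and it lies in $J(T_t)$ by (13). Take points $y_k\to x(t_0)$ in the Fatou set of $T_{t_0}$. Since $H_t(y_k)$ lies in the Fatou set of $T_t$, the functions $H_t(y_k)-x(t)$ have no zeros. Near $t_0$ they converge uniformly to $H_t(x(t_0))-x(t)$, which vanishes at $t_0$. By Hurwitz's theorem and analytic continuation, $H_t(x(t_0))=x(t)$ on $U$.

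For each $t\in U$, Lemma 3.2 gives $\tilde t\in U$ such that the seams at $t$ and $\tilde t$ satisfy (9). Theorem 4.2, applied with $H=H_{\tilde t}\circ H_t^{-1}$, shows that $f=Mf_\eta$ satisfies $T_f^n\circ S_f^b=T_f^{n+a}$ for some triple $(n,a,b)$. These polynomials fill an open set, and each triple defines an algebraic subset of $V$. By Baire's theorem, one of these subsets is all of $V$. This proves (16).

The reverse identity follows from a counting argument, as in [15, Theorem 3.1]. We omit $f$ from the notation and put $k=\deg T^n$. By (16), $T^n\circ S^{bj}=T^{n+aj}$ for all $j\ge0$. Hence the $k+1$ maps
$$Y_j=S^{bj}\circ T^{a(k-j)},\qquad0\le j\le k,$$
solve $T^n\circ Y=T^{n+ak}$. This equation has at most $k$ solutions in the field of rational functions of $(f,z)$, so $Y_i=Y_j$ for some $i<j$. Cancelling the right factor $T^{a(k-j)}$, we obtain
$$S^{bi}\circ T^{a(j-i)}=S^{bi+b(j-i)}.$$

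Finally, if the orbit of $z$ under $S_f$ tends to a root $\alpha$, then $T_f^{n+aj}(z)=T_f^n(S_f^{bj}(z))\to\alpha$. So $z$ lies in the basin of $\alpha$ for $T_f$. The reverse identity gives the opposite inclusion. ■

## 6. Application to Newton's method and third-order iterations

For Newton's method, alternative (a) can be solved completely. To do this, we use the curve $N_f(x)=N_f(y)$, following an approach that Ye [15] applies to generic rational maps.

**Theorem 6.1.** *Let $d\ge4$, and let $T$ be a method that is not of the form $T_f=N_f^j$ for a fixed integer $j\ge1$. Then there is a non-empty open set of pairs $(f,z)$ from which Newton's method converges to a root and $T$ converges to an extraneous attracting cycle.*

*In particular, $\mathcal A(T)$ contains $\mathcal A(N)$ up to a set of measure zero if and only if $T$ is an iterate of Newton's method. In that case its order is a power of two for a general polynomial.*

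**Proof.** By Lemma 3.1 and Theorem 5.2, it suffices to show that an identity
$$N_f^m\circ T_f^a=N_f^{m+b},\qquad f\in V, \tag{17}$$
with $m\ge0$ and $a,b\ge1$, forces $T$ to be an iterate of $N$.

Firstly, there is a non-empty open set of polynomials for which $N_f$ has $2d-2$ distinct critical values. Take $f=z^d-z^2+v$ with $|v|$ large. The critical points of $N_f$ are the $d$ roots of $f$ and the $d-2$ simple zeros $\gamma$ of $f''$. The numbers $f'(\gamma)=-2\gamma(d-2)/(d-1)$ are distinct and non-zero. So the values $N_f(\gamma)=-v/f'(\gamma)+O(1)$ are distinct from each other and from the roots, which are fixed and have size $O(|v|^{1/d})$. This property persists under perturbation.

Fix $f\in V$ in this open set, and omit it from the notation. The monodromy group of $N$ is transitive and generated by transpositions, so it is the symmetric group. In particular it is doubly transitive, and the curve
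$$\Gamma=\{(x,y):N(x)=N(y),\ x\ne y\}$$
is irreducible.

Near a root, choose a Böttcher coordinate $w$ in which $N(w)=w^2$. By (17), $T^a(w)=\xi w^{2^b}$ with $\xi$ a root of unity. The germ $T$ commutes with this monomial, so it is itself a monomial. Indeed, if $T(w)=cw^q(1+ew^r+\cdots)$ with $e\ne0$, the first correction to the leading term has relative order $r$ in $T^a\circ T$ and relative order $2^br$ in $T\circ T^a$. Thus $T(w)=cw^q$ with $q^a=2^b$. Hence $q=2^j$ and $b=aj$ for an integer $j\ge1$.

Suppose that a rational map $Y$ equals $cw^{2^i}$ in this coordinate, with $i\ge1$. It takes equal values at $w$ and $-w$, so $Y(x)=Y(y)$ on an open piece of $\Gamma$, and therefore on all of $\Gamma$. Hence $Y=Y_1\circ N$, where $Y_1$ is rational and equals $cw^{2^{i-1}}$ locally.

Applying this $j$ times, we obtain $T=Z\circ N^j$ with $Z$ rational. By (17), $(\deg T)^a=d^{\,b}=d^{\,aj}$, so $Z$ is a Möbius map. It fixes all the roots of $f$, so it is the identity. Thus $T_f=N_f^j$ on an open set of polynomials, and hence on $V$. ■

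We now return to the comparison made in [4]. For polynomials, passing from Newton's method to a classical third-order method loses some starting points, but it also gains others.

**Corollary 6.2.** *Let $d\ge4$, and let $S$ and $T$ be two different classical methods. Then both $\mathcal A(S)\setminus\mathcal A(T)$ and $\mathcal A(T)\setminus\mathcal A(S)$ have non-empty interior. This applies in particular to two iterations (1) with different values of $p$.*

**Proof.** Both methods are admissible, so by symmetry it suffices to exclude (16). Let $q_S,q_T\in\{2,3\}$ be their orders. At a root of a general polynomial, (16) gives $q_S^b=q_T^a$, so $q_S=q_T$ and $a=b$. At infinity, (16) then shows that the positive coefficients in (2) are equal. This contradicts the fact that the values of $\theta$ in Table 1 are distinct. ■

Next, we consider the hybrid iterations of [4], which apply $N_0$ Newton steps before changing method.

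**Corollary 6.3.** *Let $d\ge4$, let $T$ be a method that is not an iterate of Newton's method, and fix $N_0\ge0$. Then there is a non-empty open set of pairs $(f,z)$ from which Newton's method converges to a root, whereas $N_0$ Newton steps followed by the iteration of $T$ do not.*

**Proof.** Take the preimage of the open set of Theorem 6.1 under $(f,z)\mapsto(f,N_f^{N_0}(z))$. It is open and non-empty, and Newton's method converges from each of its points. ■

**Remark 2.** Corollary 6.3 does not conflict with [4, Theorems 5.1 and 6.1], where $N_0$ depends on the starting point and the Newton–Kantorovich condition is assumed. It shows that $N_0$ has to depend on $(f,z)$ if the whole of Newton's region of accessibility is to be kept.

**Remark 3.** The bound $d\ge4$ in Theorem 6.1 is sharp. For $d=2$, the methods of Newton and Halley are $w^2$ and $w^3$ in the same coordinate, so they have the same basins. For $d=3$, McMullen [5] gives a generally convergent method, which therefore is not an iterate of Newton's method. Rationality is also essential, since Shub and Smale [16] obtain generally convergent iterations in every degree by allowing complex conjugation.

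**Remark 4.** Our results concern complex polynomials and complex starting points, and they give no estimate of the size of the open set that is lost. We also leave open whether the polynomial in Theorem 6.1 can always be chosen so that Newton's method converges from almost every starting point.
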